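\documentclass[11pt,letterpaper,reqno]{amsart}

\title[Integrability of Two-Input Optimal Control]{Integrability of Two-Input Sub-Riemannian Problems on Lie Groups and of a Spherical Rolling Robot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=false]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\GG{\mathsf{G}}
\def\g{\mathfrak{g}}
\def\gc{\mathfrak{g}_{\mathbb{C}}}
\def\dd{\mathfrak{d}}
\def\OO{\mathfrak{O}}
\def\SO{\mathsf{SO}}
\def\so{\mathfrak{so}}
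\def\se{\mathfrak{se}}
\def\e{\mathbf{e}}
\def\bL{\mathbf{L}}
\def\bM{\mathbf{M}}
\def\cR{\mathcal{R}}
\def\eps{\varepsilon}
\def\defeq{\mathrel{\mathop:}=}
\def\ip#1#2{\langle #1,#2\rangle}
\def\PB#1#2{\{#1,#2\}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator*{\Res}{Res}
\DeclareMathOperator{\res}{res}

\begin{document}

\begin{abstract}
We classify the completely integrable left-invariant sub-Riemannian structures of rank two on all connected Lie groups.
Specifically, let $X_{1},X_{2}$ be an orthonormal frame that generates the Lie algebra.
We show that the normal geodesic flow is Liouville integrable, with integrals meromorphic near a point of the zero section, if and only if the Lie algebra has an abelian ideal of codimension one or $X_{1}\pm iX_{2}$ satisfy the Dolan--Grady relations of the Onsager algebra.
In both cases the integrals can be chosen global and polynomial in the momenta.
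We apply this to the energy-optimal control of Ohsawa's kinematic model of the robot \textit{Sphero}, with wheel angles, position, and orientation all prescribed.
This problem is integrable in the above sense exactly when one explicit relation holds between the inertia and the wheel geometry of the robot.
For every other design we prove that the reduced extremal flow has a horseshoe.
\end{abstract}

\maketitle

\section{Introduction}
\subsection{Optimal Rolling and Integrability}
The best known solvable problem of optimal rolling is the plate-ball problem.
Jurdjevic~\cite{Ju1993} showed that its extremals between two positions \textit{and} orientations of the ball are Euler's elasticas.
A ball that drives itself by two internal wheels, such as the \textit{Sphericle}~\cite{BiBaPrGo1997} or the \textit{Sphero}, is harder to steer, since its drive unit has to turn before the ball can roll in a new direction.
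Ohsawa~\cite{Oh2018} gave a geometric kinematic model of this robot, and showed that its energy-optimal control is completely integrable if the orientation of the sphere is ignored.
This leaves the question of whether the full problem, the true counterpart of the plate-ball problem, is integrable.

Both problems are left-invariant sub-Riemannian problems with two inputs on a Lie group, and the integrability of such problems has been studied one family at a time.
Those on groups of dimension three, and more generally on groups with two-dimensional coadjoint orbits, are integrable; see Mashtakov and Sachkov~\cite{MaSa2014} and Bolsinov and Bao~\cite{BoBa2019}.
After the non-integrable three-input example of Montgomery, Shapiro, and Stolin~\cite{MoShSt1997}, much of the work on obstructions has concerned Carnot groups.
Kruglikov, Vollmer, and Lukes-Gerakopoulos~\cite{KrVoLu2017} excluded additional integrals of low degree for some two-input structures in dimensions $6$, $7$, and $8$ by computer algebra, Bizyaev et al.~\cite{BiBoKiMa2016} found numerical evidence of chaos, and Lokutsievskiy and Sachkov~\cite{LoSa2018} proved non-integrability for the free Carnot groups of step at least four.

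\subsection{Main Results and Outline}
We answer the question for the robot by answering it for every Lie group.
Let $X_{1},X_{2}$ be an orthonormal frame generating the Lie algebra $\g$, and set $E\defeq X_{1}+iX_{2}$ and $F\defeq X_{1}-iX_{2}$.
Our main result (Theorem~\ref{thm:classification}) says that the normal extremal flow is Liouville integrable, with integrals meromorphic near a point of the zero section, if and only if $\g$ has an abelian ideal of codimension one or
\begin{equation}
  \label{eq:DG}
  [E,[E,[E,F]]]=\kappa\,[E,F]\quad\text{for some }\kappa\in\CC.
\end{equation}
There is no assumption on the dimension or type of the group, nor on the degree or invariance of the integrals.
Equation~\eqref{eq:DG} and its complex conjugate are the \textit{Dolan--Grady relations}~\cite{DoGr1982}, which define the algebra that Onsager~\cite{On1944} used to solve the Ising model.
One consequence is that no such two-input problem on $\mathsf{SU}(n)$ with $n\ge3$ is integrable in this sense (Corollary~\ref{cor:simple}).

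We first write the robot as a left-invariant system on a seven-dimensional group in Section~\ref{sec:robot}, where we also fix the general setting.

The key step is in Section~\ref{sec:residues}.
With two inputs the Hamiltonian factors over $\CC$, and so the complex extremals of zero energy are explicit.
Time is a multivalued function along them, and we show that integrability forces its periods to Poisson commute (Proposition~\ref{prop:residue}).
In Section~\ref{sec:algebra} we turn this condition into the above algebraic alternative.
We prove the converse in Section~\ref{sec:classification}.
The commuting integrals used there are of a known type (see Remark~\ref{rem:known}); what we need to show is that they are complete for every finite-dimensional Lie algebra satisfying~\eqref{eq:DG}.

Finally, in Section~\ref{sec:application}, we show that the full problem for the robot is integrable if and only if
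\begin{equation}
  \label{eq:design}
  \left(\frac{I_{\rm s}}{I_{\rm s}+J}\right)^{2}+\left(\frac{w}{h}\right)^{2}=1.
\end{equation}
Here $I_{\rm s}$ and $J$ are the moments of inertia of the shell and of the drive unit, $2w$ is the track width, and $h$ is the depth of the wheel contacts below the center.
We give the additional integral explicitly when \eqref{eq:design} holds, and find transverse homoclinic orbits whenever it fails (Theorem~\ref{thm:robot}).

\section{The Robot as a Left-Invariant Control System}
\label{sec:robot}
\subsection{Kinematic Model}
Let us recall the model of \cite{Oh2018}.
Let $r$ and $\rho$ be the radii of the sphere and the wheels.
We assume that $r,\rho,h,w,I_{\rm s},J$ are positive, and set
\begin{equation*}
  \alpha\defeq\frac{\rho}{2h},\qquad
  \beta\defeq\frac{\rho}{2w},\qquad
  c\defeq\frac{I_{\rm s}}{I_{\rm s}+J}\,\beta.
\end{equation*}
A configuration consists of the wheel angles $(\varphi_{1},\varphi_{2})$, which we take in the covering space $\R^{2}$, the position $\mathbf{x}\in\R^{2}$, and the orientation $R\in\SO(3)$.
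The heading of the drive unit is $\psi=c(\varphi_{1}-\varphi_{2})$.
In terms of the inputs $v_{1}\defeq\dot\varphi_{1}+\dot\varphi_{2}$ and $v_{2}\defeq\dot\varphi_{1}-\dot\varphi_{2}$, the equations are
\begin{equation}
  \label{eq:model}
  \dot{\mathbf{x}}=r\alpha v_{1}\begin{bmatrix}-\sin\psi\\ \cos\psi\end{bmatrix},
  \qquad
  \dot R=\hat{\boldsymbol{\omega}}R,
  \qquad
  \boldsymbol{\omega}=-\alpha v_{1}\begin{bmatrix}\cos\psi\\ \sin\psi\\ 0\end{bmatrix}-\frac{cJ}{I_{\rm s}}\,v_{2}\,\e_{3},
\end{equation}
where $\hat{\mathbf{a}}\mathbf{b}=\mathbf{a}\times\mathbf{b}$.
The \textit{full problem} is to minimize the energy $\frac12\int_{0}^{T}(\dot\varphi_{1}^{2}+\dot\varphi_{2}^{2})\,dt=\frac14\int_{0}^{T}(v_{1}^{2}+v_{2}^{2})\,dt$ with $(\varphi_{1},\varphi_{2},\mathbf{x},R)$ given at both ends.

\subsection{Group Structure}
Set $\tilde R\defeq R^{T}\exp(\psi\hat\e_{3})$.
Since $c+cJ/I_{\rm s}=\beta$, we obtain $\dot{\tilde R}=\tilde R\,(\alpha v_{1}\hat\e_{1}+\beta v_{2}\hat\e_{3})$.
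Regard $(\psi,\mathbf{x})$ as an element of the universal cover $\widetilde{\mathsf{SE}}(2)$ of the Euclidean group.
Its Lie algebra has a basis with $[T_{0},T_{1}]=T_{2}$, $[T_{0},T_{2}]=-T_{1}$, and $[T_{1},T_{2}]=0$.
Then $g\defeq(\varphi_{1}+\varphi_{2},(\psi,\mathbf{x}),\tilde R)$ identifies the configuration space with $\R\times\widetilde{\mathsf{SE}}(2)\times\SO(3)$, and \eqref{eq:model} becomes
\begin{equation}
  \label{eq:system}
  \dot g=g\,(v_{1}X_{1}+v_{2}X_{2})
\end{equation}
with
\begin{equation}
  \label{eq:X-robot}
  X_{1}=(1,\,r\alpha T_{2},\,\alpha\hat\e_{1}),\qquad
  X_{2}=(0,\,cT_{0},\,\beta\hat\e_{3}),\qquad
  [X_{1},X_{2}]=(0,\,r\alpha cT_{1},\,-\alpha\beta\hat\e_{2}).
\end{equation}
The subalgebra generated by $X_{1},X_{2}$ projects onto both $\R\oplus\se(2)$ and $\so(3)$.
Its second derived algebra is therefore the summand $\so(3)$, and so it is the whole Lie algebra.

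\subsection{Hamiltonian System and Integrability}
From here through Section~\ref{sec:classification}, $\GG$ is an arbitrary connected real Lie group of dimension $n$, and $X_{1},X_{2}$ are linearly independent generators of its Lie algebra $\g$.
We consider \eqref{eq:system} with the cost $\frac12\int(v_{1}^{2}+v_{2}^{2})\,dt$.

Identify $T^{*}\GG$ with $\GG\times\g^{*}=\{(g,\mu)\}$ by left translations, and write $\mu_{\xi}\defeq\ip{\mu}{\xi}$.
Our sign convention is $\PB{\mu_{\xi}}{\mu_{\xi'}}=\mu_{[\xi,\xi']}$, so that a function evolves by $\dot f=\PB{H}{f}$.
By the Pontryagin Maximum Principle (see, e.g., Montgomery~\cite{Mo2002}), the normal extremals have controls $v_{i}=\mu_{X_{i}}$ and are the trajectories of
\begin{equation}
  \label{eq:H}
  H\defeq\tfrac12(v_{1}^{2}+v_{2}^{2})=\tfrac12\,\mu_{E}\,\mu_{F}.
\end{equation}

\begin{definition}
  \label{def:integrable}
  We call $H$ \textit{meromorphically integrable} if, near the point $(\mathrm{id},0)\in T^{*}\GG$, there are $n$ quotients of real-analytic functions that Poisson commute with $H$ and with each other, and whose differentials are independent at some point.
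\end{definition}

Liouville integrability by real-analytic functions on $T^{*}\GG$ implies this property.
So does Liouville integrability by functions that are polynomial or rational in the momenta with analytic coefficients.

A rotation of the frame $(X_{1},X_{2})$ preserves $H$ and multiplies $E$ and $F$ by reciprocal unit complex numbers.
It therefore preserves \eqref{eq:DG}, and can be used to make $\kappa$ real.

\section{Residues along Null Extremals}
\label{sec:residues}
\subsection{Null Extremals}
Let $\gc$ be the complexification of $\g$, and let ${}^{\perp}$ denote annihilators in $\gc^{*}$.
By \eqref{eq:H}, the flow of $H$ on $E^{\perp}$ is a reparametrization of the \textit{linear} flow of $\mu_{E}$.
If $\tau$ is the time of the latter, then the time of the former is $2\int d\tau/\mu_{F}$.
We will study the residues of this integral.

Fix $Y\in\Span\{E,F\}\setminus\CC E$; we will use $Y=F$ and $Y=X_{2}$.
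For $\mu\in\gc^{*}$, define
\begin{equation*}
  Y(\tau)\defeq e^{\tau\ad_{E}}Y,\qquad
  Y_{k}\defeq\ad_{E}^{k}Y,\qquad
  z(\tau)=z_{\mu}(\tau)\defeq\ip{\mu}{Y(\tau)}.
\end{equation*}
When $Y=F$ we write $F(\tau)$ and $F_{k}$.
At an isolated zero $s$ of $z$, set
\begin{equation*}
  \cR_{s}\defeq\Res_{\tau=s}\frac{1}{z(\tau)},\qquad
  \xi_{s}\defeq\Res_{\tau=s}\frac{Y(\tau)}{z(\tau)^{2}}\in\gc.
\end{equation*}
A simple zero persists when $\mu$ varies.
Then $\cR_{s}=1/z'(s)$ is locally a holomorphic function of $\mu$, homogeneous of degree $-1$, and
\begin{equation}
  \label{eq:xi}
  d\cR_{s}=-\xi_{s},\qquad z'(s)^{3}\,\xi_{s}=z'(s)Y'(s)-z''(s)Y(s).
\end{equation}
Note also that
\begin{equation}
  \label{eq:E-xi}
  \ip{\mu}{[E,\xi_{s}]}=\Res_{\tau=s}\frac{z'}{z^{2}}=0.
\end{equation}

\subsection{Residue Criterion}
\begin{proposition}
  \label{prop:residue}
  If $H$ is meromorphically integrable, then there is $\delta>0$ such that
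  \begin{equation}
    \label{eq:criterion}
    \ip{\mu}{[\xi_{s},\xi_{t}]}=0
  \end{equation}
  for every $\mu\in E^{\perp}$ and any two simple zeros $s,t$ of $z_{\mu}$ with $|s|,|t|<\delta$.
\end{proposition}

\begin{proof}
  A different choice of $Y$ multiplies $\xi_{s}$ by a nonzero constant and adds a multiple of $E$ to it.
  By \eqref{eq:E-xi}, we may thus take $Y=F$.

  \textit{Step 1: Coordinates.}
  Complexify a neighborhood of $(\mathrm{id},0)$.
  The function $\eta\defeq\mu_{E}$ has nonzero differential, and so it is part of a system of holomorphic canonical coordinates $(\eta,\tau,y)$ centered at this point, with $y\in\CC^{2n-2}$ and
  \begin{equation*}
    \PB{A}{B}=A_{\eta}B_{\tau}-A_{\tau}B_{\eta}+\PB{A}{B}_{y}.
  \end{equation*}
  Choose $\delta$ so that the integrals are meromorphic on the coordinate polydisc of radius $2\delta$.
  Write $f\defeq\mu_{F}$ and $\zeta(\tau,y)\defeq f(0,\tau,y)\not\equiv0$.

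  Since \eqref{eq:criterion} is homogeneous in $\mu$, we may assume that $(\mathrm{id},\mu)$ lies in this polydisc and has coordinates $(0,\tau_{0},y_{0})$ with $|\tau_{0}|<\delta$.
  The flow of $\eta$ is translation in $\tau$, and hence $z_{\mu}(\tau)=\zeta(\tau_{0}+\tau,y_{0})$.
  Regard $\cR_{s}$ and $\cR_{t}$ as left-invariant functions near $(\mathrm{id},\mu)$.
  On $\eta=0$ they depend only on $y$, being the residues of $1/\zeta(\cdot,y)$ at its poles near $\tau_{0}+s$ and $\tau_{0}+t$.
  They are defined on a connected neighborhood $\mathcal{U}_{0}$ of $y_{0}$.
  By \eqref{eq:xi}, the left-hand side of \eqref{eq:criterion} is $\PB{\cR_{s}}{\cR_{t}}_{y}(y_{0})$.
  So it suffices to show that $\PB{\cR_{s}}{\cR_{t}}_{y}$ vanishes on some nonempty open subset of $\mathcal{U}_{0}$.

  \textit{Step 2: Leading terms of integrals commute with the residues.}
  For a connected open $\mathcal{U}\subset\mathcal{U}_{0}$, consider formal Laurent series in $\eta$ with coefficients meromorphic on $\{|\tau|<2\delta\}\times\mathcal{U}$.
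  They form a Poisson field that contains the given integrals, and $H=\eta f/2$ has order one.
  Let $I=I^{0}+\eta I^{1}+\cdots$ be a series of nonnegative order such that
  \begin{equation*}
    \PB{2H}{I}=fI_{\tau}+\eta\left(f_{\eta}I_{\tau}-f_{\tau}I_{\eta}+\PB{f}{I}_{y}\right)=0.
  \end{equation*}
  The terms of order zero show that $I^{0}=I^{0}(y)$.
  Those of order one then give $\zeta I^{1}_{\tau}-\zeta_{\tau}I^{1}+\PB{\zeta}{I^{0}}_{y}=0$, or
  \begin{equation*}
    \frac{\partial}{\partial\tau}\left(\frac{I^{1}}{\zeta}\right)=\left\{\frac{1}{\zeta},I^{0}\right\}_{y}.
  \end{equation*}
  For generic $y$, the left-hand side is the derivative of a meromorphic function of $\tau$, and so has no residues.
  Hence
  \begin{equation}
    \label{eq:R-I}
    \PB{\cR_{s}}{I^{0}}_{y}=\PB{\cR_{t}}{I^{0}}_{y}=0.
  \end{equation}

  \textit{Step 3: The leading terms can be made independent.}
  Select $n-1$ of the given integrals that are independent together with $H$, and multiply them by powers of $H$.
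  This gives commuting integrals $I_{1},\dots,I_{n-1}$ of nonnegative order with
  \begin{equation*}
    \Omega\defeq dH\wedge dI_{1}\wedge\dots\wedge dI_{n-1}\ne0.
  \end{equation*}
  The order of $\Omega$ in $\eta$ is nonnegative.
  Among all such families of series, over all $\mathcal{U}\subset\mathcal{U}_{0}$, choose one for which this order is least.

  Suppose that $I_{1}^{0},\dots,I_{n-1}^{0}$ are dependent.
  After shrinking $\mathcal{U}$ and renumbering, they are holomorphic and $I_{n-1}^{0}=\Phi(I_{1}^{0},\dots,I_{n-2}^{0})$ for a holomorphic $\Phi$.
  Define $\Phi(I_{1},\dots,I_{n-2})$ by Taylor expansion in $\eta$, and replace $I_{n-1}$ by $(I_{n-1}-\Phi(I_{1},\dots,I_{n-2}))/H$.
  The new family again consists of commuting integrals of nonnegative order, but $\Omega$ is replaced by $\Omega/H$.
  This contradicts our choice.

  Thus the $I_{j}^{0}$ are $n-1$ independent functions of $y\in\CC^{2n-2}$.
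  They commute, because $\PB{I_{j}^{0}}{I_{k}^{0}}_{y}$ is the term of order zero of $\PB{I_{j}}{I_{k}}$.
  So their differentials span a Lagrangian subspace at a generic point of $\mathcal{U}$.
  By \eqref{eq:R-I}, this subspace contains $d\cR_{s}$ and $d\cR_{t}$, and therefore $\PB{\cR_{s}}{\cR_{t}}_{y}=0$.
\end{proof}

\begin{remark}
  Step~2 is in the spirit of Kozlov's obstruction to single-valued integrals by branching in complex time~\cite{Ko1996}, with the energy as the small parameter.
  Step~3 is a local form of Ziglin's lemma~\cite{Zi1982}.
  Restricting an integral to complex null directions is a classical device for metrics on surfaces; see Kolokol'tsov~\cite{Ko1983}.
\end{remark}

\section{From Residues to Bracket Relations}
\label{sec:algebra}
In this section we assume that $H$ is meromorphically integrable and that $n\ge4$.
Let
\begin{equation*}
  \dd\defeq\Span\{E,F,[E,F]\}=\Span\{E,Y_{0},Y_{1}\}.
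\end{equation*}
The vectors $E,Y_{0},Y_{1},Y_{2}$ are independent.
Otherwise $\dd$ would be invariant under $\ad_{E}$, hence under $\ad_{F}$ by conjugation, and so would equal $\gc$.
We will use the linear functions
\begin{equation*}
  z_{k}\defeq\ip{\mu}{Y_{k}},\qquad w_{k}\defeq\ip{\mu}{[Y,Y_{k}]}.
\end{equation*}

\subsection{Splitting a Double Zero}
\label{ssec:split}
Let $\mu\in\dd^{\perp}$ with $z_{2}=2$, so that $z_{\mu}=\tau^{2}+O(\tau^{3})$.
Set $s=\eps/2$ and $t=-\eps/2$.
The vectors $E$, $(Y(s)+Y(t))/2$, and $(Y(s)-Y(t))/\eps$ are holomorphic in $\eps$ and form a basis of $\dd$ at $\eps=0$.
So there is a holomorphic curve $\mu^{\eps}$ through $\mu$ that annihilates them.
For $z=z_{\mu^{\eps}}$, we have
\begin{equation}
  \label{eq:split}
  z(\tau)=\left(\tau^{2}-\frac{\eps^{2}}{4}\right)\bigl(1+O(|\tau|+|\eps|)\bigr),\qquad
  z'(s)\sim\eps,\quad z'(t)\sim-\eps,\quad z''(s),\,z''(t)\to2
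\end{equation}
as $\eps\to0$.

\begin{lemma}
  On $\dd^{\perp}$, we have
  \begin{equation}
    \label{eq:cubic}
    z_{2}^{2}w_{3}-2z_{2}z_{3}w_{2}+(2z_{3}^{2}-z_{2}z_{4})w_{1}=0.
  \end{equation}
\end{lemma}

\begin{proof}
  By homogeneity and density, we may assume $z_{2}=2$.
  By \eqref{eq:criterion}, $\mu^{\eps}$ annihilates $[z'(s)^{3}\xi_{s},\,\xi_{s}+\xi_{t}]$.
  The first entry tends to $-2Y$ by \eqref{eq:xi}.
  The second is an integral over a fixed small circle, and tends to $\Res_{\tau=0}Y(\tau)/z_{\mu}(\tau)^{2}$.
  Hence $\ip{\mu}{[Y,Y(\tau)]}/z_{\mu}(\tau)^{2}$ has no residue at $0$.
  Up to a constant factor, this function is
  \begin{equation*}
    \frac{1}{\tau^{4}}\left(w_{1}\tau+\frac{w_{2}}{2}\tau^{2}+\frac{w_{3}}{6}\tau^{3}+\cdots\right)
    \left(1-\frac{2z_{3}}{3z_{2}}\tau+\frac{2z_{3}^{2}-z_{2}z_{4}}{6z_{2}^{2}}\tau^{2}+\cdots\right),
  \end{equation*}
  which gives \eqref{eq:cubic}.
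\end{proof}

We now distinguish two cases, according to whether or not $F_{3}$ lies in
\begin{equation*}
  W\defeq\Span\{E,F,F_{1},F_{2}\}.
\end{equation*}

\subsection{The Case of a Cubic Relation}
\begin{proposition}
  \label{prop:short}
  If $F_{3}\in W$, then \eqref{eq:DG} holds or $\g$ has an abelian ideal of codimension one.
\end{proposition}

\begin{proof}
  Take $Y=F$, and write $F_{3}=a_{2}F_{2}+a_{1}F_{1}+a_{0}F+bE$.

  Suppose first that $a_{2}=a_{0}=0$.
  We claim that $b=0$, which gives \eqref{eq:DG}.
  If $b\ne0$, then $[E,F_{2}-a_{1}F]=bE$ shows that $A\defeq\ad_{E}$ is nilpotent.
  Since $\pm\sqrt{a_{1}}$ are eigenvalues of $A$, we get $a_{1}=0$, and so $[A,[A,[A,\ad_{F}]]]=bA$.
  By the Jacobson--Morozov theorem, $A\neq0$ lies in a subalgebra $\mathfrak{s}\cong\mathfrak{sl}(2,\CC)$ of $\mathfrak{gl}(\gc)$.
  Apply an $\mathfrak{s}$-equivariant projection $\mathfrak{gl}(\gc)\to\mathfrak{s}$ to the last identity.
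  Since $\ad_{A}^{3}$ vanishes on $\mathfrak{s}$, we obtain $bA=0$, a contradiction.

  From now on let $(a_{2},a_{0})\ne(0,0)$.
  We will find the abelian ideal in three steps.

  \textit{Step 1: The form $\omega_{\mu}\defeq\ip{\mu}{[\cdot,\cdot]}$ is degenerate on $W$ for all $\mu\in E^{\perp}$.}
  For such $\mu$ we have $z'''=a_{2}z''+a_{1}z'+a_{0}z$, and so $(z'^{2}-2zz''+a_{1}z^{2})'=-2a_{2}zz''-2a_{0}z^{2}$.
  Integrating between two zeros of $z$ gives
  \begin{equation*}
    z'(s)^{2}-z'(t)^{2}=2a_{2}\int_{t}^{s}z'^{2}\,d\tau-2a_{0}\int_{t}^{s}z^{2}\,d\tau.
  \end{equation*}
  Along the curve $\mu^{\eps}$, the two integrals are asymptotic to $\eps^{3}/3$ and $\eps^{5}/30$.
  So $\cR_{t}/\cR_{s}=z'(s)/z'(t)$ tends to $-1$ without being equal to $-1$, and hence is not constant.
  Now $\cR_{s}$ and $\cR_{t}$ are homogeneous of the same degree, so by Euler's identity their ratio is stationary wherever their differentials are proportional.
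  It follows from \eqref{eq:xi} that $E,\xi_{s},\xi_{t}\in W$ are independent for $\mu$ in some open subset of $E^{\perp}$.
  They span an isotropic subspace by \eqref{eq:E-xi} and \eqref{eq:criterion}.
  So the Pfaffian of $\omega_{\mu}|_{W}$ vanishes on that open set, and hence on $E^{\perp}$.

  \textit{Step 2: $W=\gc$.}
  The Pfaffian is $z_{1}\mu_{[F_{1},F_{2}]}-z_{2}w_{2}+z_{3}w_{1}$.
  Thus
  \begin{equation}
    \label{eq:Pf}
    a_{0}z_{0}w_{1}+z_{1}\bigl(\mu_{[F_{1},F_{2}]}+a_{1}w_{1}\bigr)+z_{2}(a_{2}w_{1}-w_{2})=0\quad\text{on }E^{\perp}.
  \end{equation}
  Add an arbitrary element of $W^{\perp}$ to $\mu$, and use the independence of $z_{0},z_{1},z_{2}$.
  This shows that $a_{0}[F,F_{1}]$ and $a_{2}[F,F_{1}]-[F,F_{2}]$ lie in $W$.
  If $a_{0}\ne0$, we conclude that $[F,F_{1}],[F,F_{2}]\in W$.

  If $a_{0}=0$, then $a_{2}\ne0$, and restricting \eqref{eq:Pf} to $\dd^{\perp}$ gives $[F,F_{2}]\equiv a_{2}[F,F_{1}]$ modulo $\dd$.
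  Conjugation sends $[F,F_{1}]$ to $-F_{2}$, and $[F,F_{2}]=[E,[F,F_{1}]]$ to its negative.
  So $[F,F_{2}]\equiv\bar a_{2}F_{2}$ as well, and again $[F,F_{1}],[F,F_{2}]\in W$.
  In both cases $W$ is invariant under $\ad_{E}$ and $\ad_{F}$, and so $W=\gc$.

  \textit{Step 3: The ideal.}
  The Pfaffian is now a quadratic form on $\gc^{*}$ whose zero set is invariant under conjugation and under the coadjoint action.
  If the form were nonzero, this set would be $E^{\perp}\cup F^{\perp}$.
  Then $\CC E$ would be an ideal, which is false.
  So $\mathcal{L}\defeq\{\omega_{\mu}\mid\mu\in\g^{*}\}$ is a linear space of decomposable two-forms on the four-dimensional space $\g$, and $\dim\mathcal{L}=\dim[\g,\g]\ge2$.
  Planes that meet pairwise in lines either share a line or lie in a three-dimensional space.
  Therefore either the forms in $\mathcal{L}$ have a common factor $\theta\in\g^{*}$, or $\mathcal{L}$ consists of all two-forms on $\g/\R C$ for some $C\ne0$.

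  In the latter case $C$ is central, and every two-form on the three-dimensional algebra $\g/\R C$ is closed, which means that this algebra is unimodular.
  Then $\ad_{E}$ has trace zero and a kernel of dimension at least two.
  Its characteristic polynomial is $x(x^{3}-a_{2}x^{2}-a_{1}x-a_{0})$, and so $a_{2}=a_{0}=0$, contrary to assumption.

  Hence $\omega_{\mu}=\theta\wedge\chi_{\mu}$ for all $\mu\in\g^{*}$, and $\ker\theta$ is abelian.
  The Lie algebra differential is $d\mu=-\omega_{\mu}$, so $\theta\wedge d\chi_{\mu}=0$, and $d\omega_{\mu}=0$ reads $\omega_{\theta}\wedge\chi_{\mu}=0$.
  If $\omega_{\theta}\ne0$, this makes every $\omega_{\mu}$ a multiple of $\omega_{\theta}$, whereas $\dim\mathcal{L}\ge2$.
  So $\omega_{\theta}=0$, and $\ker\theta$ is an ideal.
\end{proof}

\subsection{The Remaining Case}
\begin{proposition}
  \label{prop:long}
  If $F_{3}\notin W$, then $\g$ has an abelian ideal of codimension one.
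\end{proposition}

\begin{proof}
  For any choice of $Y$, the vectors $E,Y_{0},\dots,Y_{3}$ are now independent, and so are the functions $z_{2},z_{3}$ on $\dd^{\perp}$.

  \textit{Step 1: Choice of the frame.}
  In this step, $\equiv$ means equality modulo $\dd$.
  With $Y=F$, \eqref{eq:cubic} shows that $z_{2}$ divides $z_{3}^{2}w_{1}$, and hence $w_{1}$.
  So $[X_{1},Z]$ and $[X_{2},Z]$ are dependent modulo $\dd$, where $Z\defeq[X_{1},X_{2}]$.
  Rotate the frame so that
  \begin{equation*}
    [X_{2},Z]\in mZ+\Span_{\R}\{X_{1},X_{2}\}\quad\text{with }m\in\R.
  \end{equation*}
  Take $Y=X_{2}$ from now on.
  Then $Y_{1}=Z$, and $\ad_{Y}$ is a real operator that preserves $\dd$.
  We have $[Y,Y_{2}]=[E,[Y,Z]]\equiv mY_{2}$.
  So $w_{1}=0$ and $w_{2}=mz_{2}$ on $\dd^{\perp}$, and \eqref{eq:cubic} gives
  \begin{equation}
    \label{eq:2m}
    [Y,Y_{3}]\equiv2mY_{3}.
  \end{equation}
  Set $Z_{1}\defeq[X_{1},Z]$.
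  Then $Y_{2}=Z_{1}+i[Y,Z]\equiv Z_{1}$, and $Y_{3}=[X_{1},Y_{2}]+i[Y,Y_{2}]\equiv[X_{1},Z_{1}]+2imZ_{1}$.
  The imaginary part of \eqref{eq:2m} is thus $2m^{2}Z_{1}\equiv4m^{2}Z_{1}$.
  Hence $m=0$, that is,
  \begin{equation}
    \label{eq:Y0Y1}
    [Y_{0},Y_{1}]\in\Span\{E,Y_{0}\}.
  \end{equation}

  \textit{Step 2: Solving the residue condition.}
  In this step and the next, we work in $\gc/\CC E$.
  Call an entire map $\Gamma\colon\CC^{2}\to\gc/\CC E$ \textit{admissible} if $\Gamma(t,s)=-\Gamma(s,t)$, $\Gamma_{s}+\Gamma_{t}=\ad_{E}\Gamma$, and
  \begin{equation}
    \label{eq:admissible}
    \bigl\langle\mu,\;z'(s)z'(t)\,\Gamma_{st}-z'(s)z''(t)\,\Gamma_{s}-z''(s)z'(t)\,\Gamma_{t}+z''(s)z''(t)\,\Gamma\bigr\rangle=0
  \end{equation}
  for all $\mu,s,t$ as in Proposition~\ref{prop:residue}; subscripts on $\Gamma$ denote partial derivatives.
  Equation~\eqref{eq:admissible} says that the double residue of $\ip{\mu}{\Gamma(s,t)}/(z(s)^{2}z(t)^{2})$ vanishes.
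  Admissible maps form a vector space, which contains $[Y(s),Y(t)]$ by Proposition~\ref{prop:residue}.
  For each polynomial $\gamma$, it also contains
  \begin{equation*}
    \Gamma^{\gamma}(s,t)\defeq\gamma(s-t)Y'(s)-\gamma'(s-t)Y(s)-\gamma(t-s)Y'(t)+\gamma'(t-s)Y(t).
  \end{equation*}
  Indeed, the first two terms, paired with $\mu$ and divided by $z(s)^{2}$, give $-\partial_{s}(\gamma(s-t)/z(s))$, which has no residue in $s$; the other two are treated in the same way.

  A nonzero admissible map satisfies $\Gamma(s,t)=e^{\frac{s+t}{2}\ad_{E}}\Gamma(\frac{s-t}{2},\frac{t-s}{2})$, and so
  \begin{equation*}
    \Gamma(s,t)=(s-t)^{k}\bigl(V+O(|s|+|t|)\bigr)\quad\text{with $k$ odd and $V\ne0$}.
  \end{equation*}
  Evaluate \eqref{eq:admissible} along a curve $\mu^{\eps}$ from Section~\ref{ssec:split}, divide by $\eps^{k}$, and let $\eps\to0$.
  By \eqref{eq:split}, we obtain
  \begin{equation*}
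    0=\bigl(k(k-1)-2k-2k+4\bigr)\ip{\mu}{V}=(k-1)(k-4)\ip{\mu}{V}
  \end{equation*}
  for all $\mu\in\dd^{\perp}$ with $z_{2}=2$.
  Since $k$ is odd, $V\in\Span\{Y_{0},Y_{1}\}$ whenever $k\ge3$.
  On the other hand, for odd $k$, the leading term of $\Gamma^{\gamma}$ is
  \begin{equation*}
    (2-k)(s-t)^{k}\,Y_{1}\ \text{ if }\gamma(x)=x^{k},
    \qquad
    -2(k+1)(s-t)^{k}\,Y_{0}\ \text{ if }\gamma(x)=x^{k+1}.
  \end{equation*}
  So any leading term with $k\ge3$ can be removed by subtracting a combination of these two maps.
  The linear term of $[Y(s),Y(t)]$ is $-(s-t)[Y_{0},Y_{1}]$, and by \eqref{eq:Y0Y1} it can be removed using a multiple of $\gamma=x^{2}$.
  By induction, there is a formal series $\gamma(x)=O(x^{2})$ such that
  \begin{equation}
    \label{eq:formal}
    [Y(s),Y(t)]=\Gamma^{\gamma}(s,t)
  \end{equation}
  as formal series with values in $\gc/\CC E$.

  \textit{Step 3: $\gamma=0$.}
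  Let $d\ge4$ be the dimension of the span of all $Y_{k}$ in $\gc/\CC E$.
  Then $Y_{0},\dots,Y_{d-1}$ is a basis of this span.
  So the orders at $\tau=0$ of the nonzero functions $z_{\mu}$ with $\mu\in E^{\perp}$ are exactly $0,\dots,d-1$.
  Choose $\mu$ for which this order is $j\ge2$, and set $\nu\defeq\ip{\mu}{[\,\cdot\,,Y]}$.
  Then $\ip{\nu}{E}=z_{\mu}'(0)=0$, and \eqref{eq:formal} at $t=0$ gives
  \begin{equation*}
    z_{\nu}=\gamma\,z_{\mu}'-\gamma'z_{\mu}.
  \end{equation*}
  Suppose that $\gamma$ has finite order $l\ge2$.
  If $j\ne l$, then $z_{\nu}$ has order exactly $l+j-1$.
  Take $j=d-1$ if $l\ne d-1$, and $j=d-2$ otherwise.
  In both cases $l+j-1\ge d$, which is impossible.
  Hence $\gamma=0$.

  \textit{Step 4: The ideal.}
  Let $\mathfrak{a}\subset\gc$ be the span of all $Y_{k}$.
  By Step~3, the bracket on $\mathfrak{a}$ is $[\xi,\xi']=B(\xi,\xi')E$ for a two-form $B$.
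  The Jacobi identity says that $B\wedge(\mu\circ\ad_{E})=0$ on $\mathfrak{a}$ for all $\mu\in\gc^{*}$.
  The one-forms $\mu\circ\ad_{E}|_{\mathfrak{a}}$ span a space of dimension at least three, because $Y_{1},Y_{2},Y_{3}$ are independent.
  A nonzero two-form has at most two independent linear factors, and so $B=0$.
  Thus $\mathfrak{a}$ is abelian and invariant under $\ad_{E}$ and $\ad_{Y}$.
  It is therefore the ideal generated by the real element $Y$, and so is defined over $\R$.
  The quotient is generated by $X_{1}$, and is nonzero because $\g$ is not abelian.
\end{proof}

\section{Onsager Algebra and Classification}
\label{sec:classification}
\subsection{Onsager Algebra}
Suppose now that $\g$ is not abelian and that \eqref{eq:DG} holds.
Rotate the frame so that $\kappa$ is real.
With $Z=[X_{1},X_{2}]$, the real and imaginary parts of \eqref{eq:DG} give
\begin{equation}
  \label{eq:DG-real}
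  [X_{1},[X_{1},Z]]-[X_{2},[X_{2},Z]]=\kappa Z,\qquad [X_{1},[X_{2},Z]]=0.
\end{equation}
Let $\OO$ be the space $\R[\lambda]^{3}$ of polynomial vectors with the Lie bracket
\begin{equation*}
  [\mathbf{a},\mathbf{b}]\defeq S(\mathbf{a}\times\mathbf{b}),\qquad S\defeq\operatorname{diag}(\lambda+\kappa,\lambda,1).
\end{equation*}
Its elements $\e_{1},\e_{2}$ satisfy \eqref{eq:DG-real}.
The first assertion below is known (see Davies~\cite{Da1991} for $\kappa\ne0$); we include a proof that works for every $\kappa$.

\begin{lemma}
  \label{lem:onsager}
  There is a surjective homomorphism $\OO\to\g$ with $\e_{i}\mapsto X_{i}$ for $i=1,2$.
  Its kernel contains $Q_{0}\OO$ for some nonzero polynomial $Q_{0}$.
\end{lemma}

\begin{proof}
  Let $\mathfrak{u}$ be the Lie algebra with two generators and the defining relations~\eqref{eq:DG-real}, filtered by the length of brackets.
  In its complexified associated graded algebra we have $\ad_{E}^{3}F=\ad_{F}^{3}E=0$.
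  By the Gabber--Kac theorem~\cite[Theorem~9.11]{Ka1990}, these relations define the positive part of the affine algebra $A_{1}^{(1)}$, whose graded dimensions are $2,1,2,1,\dots$.
  These numbers thus bound the graded dimensions of $\mathfrak{u}$.

  In $\OO$, give $\lambda^{k}\e_{1}$ and $\lambda^{k}\e_{2}$ degree $2k+1$, and $\lambda^{k}\e_{3}$ degree $2k+2$.
  By induction, the brackets of $\e_{1},\e_{2}$ of length at most $j$ span the elements of degree at most $j$.
  So the natural map $\mathfrak{u}\to\OO$ is onto, and it is injective by comparison of dimensions.
  This proves the first assertion.

  Next, $\ad_{\e_{1}}^{2}$ is multiplication by $-\lambda$ on $\R[\lambda]\e_{2}\oplus\R[\lambda]\e_{3}$, and $\ad_{\e_{2}}^{2}$ is multiplication by $-(\lambda+\kappa)$ on $\R[\lambda]\e_{1}$.
  The second assertion follows by applying the Cayley--Hamilton theorem to $\ad_{X_{1}}^{2}$ and $\ad_{X_{2}}^{2}$.
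\end{proof}

\subsection{Commuting Integrals and Their Completeness}
For a rational function of $\lambda$, let $(\cdot)_{+}$ be its polynomial part, $(\cdot)_{-}$ the remainder, and $\res$ the coefficient of $\lambda^{-1}$ in its expansion at infinity.
By Lemma~\ref{lem:onsager}, each $\mu\in\gc^{*}$ pulls back to a functional $\mathbf{a}\mapsto\res(\mathbf{m}_{\mu}\cdot\mathbf{a})$ on $\CC[\lambda]^{3}$, for a unique rational vector $\mathbf{m}_{\mu}=O(\lambda^{-1})$.
Set $\bL=\bL_{\mu}\defeq S\mathbf{m}_{\mu}$.
Then
\begin{equation}
  \label{eq:form}
  \bL(\infty)=(v_{1},v_{2},0),\qquad
  \ip{\mu}{[\mathbf{a},\mathbf{b}]}=\res\det(\bL,\mathbf{a},\mathbf{b}).
\end{equation}
Define real quadratic functions on $\g^{*}$ by
\begin{equation*}
  H_{k}\defeq\tfrac12\res\bigl(\lambda^{k}\,\mathbf{m}_{\mu}\cdot\bL_{\mu}\bigr),\qquad k\ge0.
\end{equation*}
Then $H_{0}=H$, and $dH_{k}$ is the image in $\g$ of $(\lambda^{k}\bL)_{+}$.
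These functions commute, because
\begin{equation*}
  \det\bigl(\bL,(\lambda^{j}\bL)_{+},(\lambda^{k}\bL)_{+}\bigr)=\det\bigl(\bL,(\lambda^{j}\bL)_{-},(\lambda^{k}\bL)_{-}\bigr)=O(\lambda^{-2}).
\end{equation*}
Let $Q$ be the least common denominator of all the $\bL_{\mu}$, and $N\defeq\deg Q$.
We have $N\ge1$ by \eqref{eq:form}, since $\g$ is not abelian.

\begin{proposition}
  \label{prop:complete}
  A generic coadjoint orbit in $\g^{*}$ has dimension $2N$, and $H_{0},\dots,H_{N-1}$ are independent on it.
\end{proposition}

\begin{proof}
  It suffices to work at a generic complex $\mu$.
  The polynomial vector $\mathbf{A}\defeq Q\bL_{\mu}$ then has degree $N$.
  We claim that its components have no common root.

  By minimality of $Q$, no root of $Q$ is a common root for generic $\mu$.
  So if the claim failed, there would be a holomorphic function $\lambda_{0}(\mu)$ on some open set with $Q(\lambda_{0})\ne0$ and $\bL_{\mu}(\lambda_{0})=0$.
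  We may assume that $v_{1}\neq0$ there, and that $\lambda_{0}$ is either constant or nowhere zero.
  Differentiating in a direction $\nu$ gives $\bL_{\nu}(\lambda_{0})=-d\lambda_{0}(\nu)\,\bL_{\mu}'(\lambda_{0})$.
  Thus the linear map $\nu\mapsto\bL_{\nu}(\lambda_{0})$ has rank at most one, and vanishes if $\lambda_{0}$ is constant.
  Now take $\nu=\ip{\mu}{[\mathbf{a},\cdot\,]}$ with constant $\mathbf{a}\in\CC^{3}$.
  By \eqref{eq:form}, $\mathbf{m}_{\nu}=(\bL_{\mu}-\bL_{\mu}(\infty))\times\mathbf{a}$, and so
  \begin{equation*}
    \bL_{\nu}(\lambda_{0})=-S(\lambda_{0})\bigl((v_{1},v_{2},0)\times\mathbf{a}\bigr).
  \end{equation*}
  For $\mathbf{a}=\e_{2}$ and $\e_{3}$, this gives $(0,0,-v_{1})$ and $(-(\lambda_{0}+\kappa)v_{2},\lambda_{0}v_{1},0)$.
  The rank is therefore at least one, and at least two if $\lambda_{0}\ne0$.
  This contradiction proves the claim.

  The kernel of the two-form in \eqref{eq:form} contains $Q\,\CC[\lambda]^{3}+\CC[\lambda]\mathbf{A}$, which has codimension $3N-N$.
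  So the orbit has dimension at most $2N$.

  Let $\phi\ne0$ be a polynomial of degree less than $N$, and suppose that $\mathbf{b}\defeq(\phi\bL)_{+}$ is in the kernel.
  Then $\bL\times\mathbf{b}$ is a polynomial.
  It equals $-\bL\times(\phi\bL)_{-}=O(\lambda^{-1})$, and so it vanishes.
  By the claim, $\mathbf{b}$ is a polynomial multiple of $\mathbf{A}$.
  This is impossible, as $\mathbf{b}$ is nonzero of degree $\deg\phi<N$.
  Hence the Hamiltonian vector fields of $H_{0},\dots,H_{N-1}$ are independent.
  They span an isotropic subspace, and so the orbit has dimension exactly $2N$.
\end{proof}

\subsection{Classification}
We can now prove our main result:

\begin{theorem}
  \label{thm:classification}
  Let $\GG$ be a connected Lie group of dimension $n$ whose Lie algebra $\g$ is generated by linearly independent $X_{1},X_{2}$, and let $H$ be the Hamiltonian~\eqref{eq:H}.
  The following are equivalent:
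  \begin{enumerate}
  \item[(i)] $H$ is meromorphically integrable in the sense of Definition~\ref{def:integrable}.
  \item[(ii)] $H$ has $n$ commuting, generically independent integrals that are real-analytic on all of $T^{*}\GG$ and polynomial in the momenta.
  \item[(iii)] $\g$ has an abelian ideal of codimension one, or $E=X_{1}+iX_{2}$ and $F=X_{1}-iX_{2}$ satisfy \eqref{eq:DG}.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Clearly (ii) implies (i).
  For $n\ge4$, (i) implies (iii) by Propositions~\ref{prop:short} and \ref{prop:long}.
  For $n\le3$, (iii) always holds: a solvable $\g$ has an abelian ideal of codimension one, and in a simple one $\ad_{E}^{3}$ is a multiple of $\ad_{E}$.

  Assume (iii).
  Let $\mathbf{J}\colon T^{*}\GG\to\g^{*}$ be the momentum map of left translations.
  It is linear in the momenta, and its components commute with all left-invariant functions.
  If $\mathfrak{a}$ is an abelian ideal of codimension one, take $H$ and the $n-1$ components of $\mathbf{J}$ along $\mathfrak{a}$.
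  They commute.
  They are independent because their fiber derivatives over the identity are $v_{1}X_{1}+v_{2}X_{2}$ and a basis of $\mathfrak{a}$.

  Otherwise Proposition~\ref{prop:complete} applies, and $\g$ has index $n-2N$.
  By Sadetov's theorem~\cite{Sa2004}, the dual of any finite-dimensional real Lie algebra carries $\frac12(\dim\g+\operatorname{ind}\g)$ independent commuting polynomials.
  Compose these $n-N$ polynomials with $\mathbf{J}$, and add the left-invariant functions $H_{0},\dots,H_{N-1}$.
  The resulting $n$ functions commute.
  They are independent because $\mathbf{J}$ is a submersion and $(g,\mu)\mapsto\mu$ maps each of its fibers submersively onto a coadjoint orbit.
\end{proof}

\begin{corollary}
  \label{cor:simple}
  If $\gc$ has a simple quotient of dimension greater than three, then $H$ is not meromorphically integrable for any generating pair $X_{1},X_{2}$.
  This applies to $\mathsf{SU}(n)$ and $\mathsf{SL}(n,\R)$ for $n\ge3$, and to $\SO(n)$ and $\mathsf{SE}(n)$ for $n\ge5$.
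\end{corollary}

\begin{proof}
  Such a $\g$ is not solvable, so integrability would imply \eqref{eq:DG}.
  Splitting $Q_{0}$ of Lemma~\ref{lem:onsager} into linear factors gives a chain of ideals from $\gc$ to $0$ whose successive quotients have dimension at most three.
  Hence so does every simple quotient of $\gc$.
\end{proof}

\begin{example}
  For the standard grading of a Carnot group with growth vector $(2,3,5,\dots)$, there is no abelian ideal of codimension one, and \eqref{eq:DG} can hold only with $\kappa=0$.
  By \eqref{eq:DG-real}, this excludes the growth vectors $(2,3,5,7,\dots)$ and $(2,3,5,8,\dots)$.
  For $(2,3,5,6)$, it says that the quadratic form $X\mapsto[X,[X,Z]]$ on the first layer is proportional to the metric.
  So the symmetric elliptic structure, shown to be integrable in \cite{KrVoLu2017}, is the only meromorphically integrable one with this growth vector, as the low-degree computations there suggested.
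\end{example}

\begin{remark}
  \label{rem:known}
  Klishevich and Plyushchay~\cite{KlPl2002} found commuting operators, quadratic in the Onsager generators, for an adjoint pair satisfying \eqref{eq:DG}; the $H_{k}$ are classical counterparts of these.
  The proof that they commute is the standard argument for Gaudin-type systems~\cite{ReSe1994}, and Lie algebras like $\OO$ also underlie the Steklov tops; see Skrypnyk~\cite{Sk2000}.
  The point of Theorem~\ref{thm:classification} is that this mechanism always gives enough integrals and that, apart from an abelian ideal of codimension one, no other mechanism exists.
  The theorem makes no claim about integrals that are merely smooth.
\end{remark}

\section{Integrable and Chaotic Robots}
\label{sec:application}
\subsection{Reduced Equations and Additional Integral}
Let us return to the robot~\eqref{eq:X-robot}.
Write $\mu=(\sigma,(P_{0},P_{1},P_{2}),\bM)$ in the dual of $\R\oplus\se(2)\oplus\so(3)$.
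The extremal controls are
\begin{equation*}
  v_{1}=\sigma+r\alpha P_{2}+\alpha M_{1},\qquad v_{2}=cP_{0}+\beta M_{3},
\end{equation*}
and the reduced Hamiltonian system is
\begin{equation}
  \label{eq:reduced}
  \begin{aligned}
    \dot P_{0}&=r\alpha v_{1}P_{1}, & \dot P_{1}&=cv_{2}P_{2}, & \dot P_{2}&=-cv_{2}P_{1},\\
    \dot M_{1}&=\beta v_{2}M_{2}, & \dot M_{2}&=\alpha v_{1}M_{3}-\beta v_{2}M_{1}, & \dot M_{3}&=-\alpha v_{1}M_{2}.
  \end{aligned}
\end{equation}
The Casimirs are $\sigma$, $P_{1}^{2}+P_{2}^{2}$, and $|\bM|^{2}$.
The problem solved in \cite{Oh2018} is the case $\bM=\mathbf{0}$.
Define
\begin{equation}
  \label{eq:K}
  K\defeq\tfrac12\bigl((\sigma+r\alpha P_{2})^{2}+c^{2}P_{0}^{2}\bigr)+rc\,(\beta P_{1}M_{2}-cP_{2}M_{1}).
\end{equation}
By \eqref{eq:reduced}, the time derivatives of its two terms are
\begin{equation*}
  rcP_{1}(\alpha^{2}v_{2}M_{1}-\alpha\beta v_{1}M_{3})
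  \quad\text{and}\quad
  rcP_{1}\bigl(\alpha\beta v_{1}M_{3}+(c^{2}-\beta^{2})v_{2}M_{1}\bigr).
\end{equation*}
Therefore
\begin{equation}
  \label{eq:Kdot}
  \dot K=rcD\,v_{2}P_{1}M_{1},\qquad D\defeq c^{2}+\alpha^{2}-\beta^{2}.
\end{equation}
Dividing by $\beta^{2}$, we see that $D=0$ is exactly the condition~\eqref{eq:design}.

\subsection{A Homoclinic Orbit}
\label{ssec:homoclinic}
Set $(P_{1},P_{2})=p(\cos\vartheta,-\sin\vartheta)$, so that $p$ is constant and $\dot\vartheta=cv_{2}$.
For fixed $\sigma$ and $|\bM|$, \eqref{eq:reduced} is a Hamiltonian system on $T^{*}\mathbb{S}^{1}\times\mathbb{S}^{2}=\{(\vartheta,P_{0},\bM)\}$.
It has compact energy levels and depends analytically on $p$, also at $p=0$.

Let $\theta_{0}\defeq\pi/4$ and $\Lambda>\max\{\alpha,\beta\}$, and choose
\begin{equation*}
  \bM^{*}\defeq\frac{\Lambda^{2}}{\alpha^{2}\beta^{2}}(\alpha\cos\theta_{0},\,0,\,\beta\sin\theta_{0}),\qquad
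  \sigma\defeq\cos\theta_{0}-\alpha M_{1}^{*},\qquad
  cP_{0}^{*}\defeq\sin\theta_{0}-\beta M_{3}^{*}\ne0.
\end{equation*}
We work on the sphere $|\bM|=|\bM^{*}|$ and the level $H=1/2$.
For $p=0$, the momentum $P_{0}$ is conserved, and $\{\bM=\bM^{*},\,P_{0}=P_{0}^{*}\}$ is a periodic orbit with $\dot\vartheta=c\sin\theta_{0}$.
It is hyperbolic, because linearizing \eqref{eq:reduced} at fixed $P_{0}$ gives $\ddot M_{2}=(\Lambda^{2}-\alpha^{2}\cos^{2}\theta_{0}-\beta^{2}\sin^{2}\theta_{0})M_{2}$.

Still with $p=0$ and $P_{0}=P_{0}^{*}$, write $(v_{1},v_{2})=(\cos\theta,\sin\theta)$ with $\theta=\theta_{0}+\chi$.
Then
\begin{equation*}
  \alpha(M_{1}-M_{1}^{*})=\cos\theta-\cos\theta_{0},\qquad
  \beta(M_{3}-M_{3}^{*})=\sin\theta-\sin\theta_{0},\qquad
  \dot\chi=-\alpha\beta M_{2}.
\end{equation*}
Solving $|\bM|=|\bM^{*}|$ for $M_{2}\le0$, we obtain
\begin{equation}
  \label{eq:separatrix}
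  \dot\chi=2\,\Theta(\chi)\sin\frac{\chi}{2},\qquad
  \Theta(\chi)\defeq\sqrt{\Lambda^{2}-\alpha^{2}\cos^{2}\Bigl(\theta_{0}+\frac{\chi}{2}\Bigr)-\beta^{2}\sin^{2}\Bigl(\theta_{0}+\frac{\chi}{2}\Bigr)}.
\end{equation}
So $\chi$ runs from $0$ to $2\pi$ as time runs over $\R$.
This gives a cylinder of homoclinic orbits, labeled by the value $\vartheta_{0}$ of $\vartheta$ at $\chi=\pi$.

\subsection{Integrability versus Chaos}
\begin{theorem}
  \label{thm:robot}
  The normal extremal flow of the full problem for the robot~\eqref{eq:model} is meromorphically integrable if and only if \eqref{eq:design} holds.
  Moreover:
  \begin{enumerate}
  \item[(i)] If \eqref{eq:design} holds, then $H$, $K$, $\sigma$, the two momenta conjugate to $\mathbf{x}$, $|\bM|^{2}$, and $\e_{3}\cdot\tilde R\bM$ are seven independent commuting integrals.
  \item[(ii)] If \eqref{eq:design} fails, then on some compact level set of $H$ and the Casimirs, the system~\eqref{eq:reduced} has a hyperbolic periodic orbit with a transverse homoclinic orbit.
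    In particular, it has a horseshoe and positive topological entropy there.
  \end{enumerate}
\end{theorem}

\begin{proof}
  The Lie algebra contains $\so(3)$, so by Theorem~\ref{thm:classification} integrability is equivalent to \eqref{eq:DG}.
  By \eqref{eq:X-robot}, $\ad_{E}^{2}$ multiplies the $\se(2)$-component of $[X_{1},X_{2}]$ by $c^{2}$ and its $\so(3)$-component by $\beta^{2}-\alpha^{2}$.
  Hence \eqref{eq:DG} holds if and only if $D=0$.

  (i) The function $K$ commutes with $H$ by \eqref{eq:Kdot}.
  The last five functions in the list are independent commuting functions of the momentum map.
  As in the proof of Theorem~\ref{thm:classification}, it remains to see that $H$ and $K$ are independent on a generic coadjoint orbit.
  This holds for $p=0$ on $T^{*}\mathbb{S}^{1}\times\mathbb{S}^{2}$, where $K$ is a nonconstant function of $P_{0}$ alone, and hence for small $p$.

  (ii) We apply Melnikov's method (see, e.g., \cite{GuHo1983}) to the cylinder of Section~\ref{ssec:homoclinic}.
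  Set $\tilde K\defeq K+rDM_{1}^{*}P_{2}$.
  By \eqref{eq:reduced} and \eqref{eq:Kdot},
  \begin{equation}
    \label{eq:Ktilde}
    \dot{\tilde K}=p\,q,\qquad q\defeq rcD\,v_{2}\,(M_{1}-M_{1}^{*})\cos\vartheta.
  \end{equation}
  At $p=0$ we have $\tilde K=\frac12(\sigma^{2}+c^{2}P_{0}^{2})$.
  Since $P_{0}^{*}\ne0$ and $\dot\bM\ne\mathbf{0}$ on the cylinder, $\tilde K$ is a coordinate transverse to it within the energy level.

  The periodic orbit and its unstable and stable manifolds depend smoothly on $p$.
  Restrict $\tilde K$ to these manifolds and differentiate in $p$ at $p=0$.
  This defines functions $k^{\rm u}$ and $k^{\rm s}$ on the unperturbed manifolds.
  They do not depend on the parametrizations used, because $\tilde K$ is constant on these manifolds at $p=0$.
  By \eqref{eq:Ktilde}, both have time derivative $q$.
  On the periodic orbit they agree, and they are constant there because $q$ vanishes.
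  So the separation of the two manifolds at $\chi=\pi$, measured by $\tilde K$, is $p\,\mathcal{M}(\vartheta_{0})+O(p^{2})$ in the $C^{1}$ sense, where
  \begin{equation*}
    \mathcal{M}(\vartheta_{0})\defeq k^{\rm u}-k^{\rm s}=\int_{-\infty}^{\infty}q\,dt=\frac{rcD}{\alpha}\operatorname{Re}\bigl(e^{i\vartheta_{0}}\mathcal{I}\bigr)
  \end{equation*}
  and, by \eqref{eq:separatrix},
  \begin{equation*}
    \mathcal{I}\defeq\int_{-\infty}^{\infty}\sin\theta\,(\cos\theta-\cos\theta_{0})\,e^{i(\vartheta-\vartheta_{0})}\,dt
    =-\int_{0}^{2\pi}\frac{\sin(\theta_{0}+\chi)\sin(\theta_{0}+\chi/2)}{\Theta(\chi)}\,e^{i(\vartheta-\vartheta_{0})}\,d\chi.
  \end{equation*}
  The number $\mathcal{I}$ does not depend on $\vartheta_{0}$.

  Now let $\Lambda\to\infty$.
  Then $\Theta/\Lambda\to1$ uniformly.
  For fixed $\chi\in(0,2\pi)$, the travel time from $\pi$ to $\chi$ tends to zero, and so does $\vartheta-\vartheta_{0}$ because $|\dot\vartheta|\le c$.
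  By dominated convergence,
  \begin{equation*}
    \Lambda\,\mathcal{I}\to-\int_{0}^{2\pi}\sin(\theta_{0}+\chi)\sin(\theta_{0}+\chi/2)\,d\chi=-\frac23\sin2\theta_{0}=-\frac23.
  \end{equation*}
  Fix $\Lambda$ so large that $\mathcal{I}\ne0$.
  Since $D\ne0$, the function $\mathcal{M}$ has simple zeros, and so the two manifolds intersect transversally for all small $p>0$.
  The last assertion follows from the Smale--Birkhoff theorem~\cite{GuHo1983}.
\end{proof}

\begin{remark}
  The chaotic trajectories in (ii) are normal extremals, and so their short arcs are optimal.
  We do not claim that they remain optimal over long times.
\end{remark}

\begin{example}
  The simulations in \cite{Oh2018} use $h=0.75$, $w=0.8$, and $J/I_{\rm s}=5$.
  The left-hand side of \eqref{eq:design} is then $1/36+(16/15)^{2}>1$, so the full problem for this robot has a horseshoe.
  With the same inertia ratio, it becomes integrable if the wheels are moved so that $w/h=\sqrt{35}/6$.

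  One may instead keep the robot and change the cost to another positive definite quadratic form in $(v_{1},v_{2})$.
  Then $E=a_{1}X_{1}+a_{2}X_{2}$, where $(a_{1},a_{2})$ is a complex null vector of that form, and \eqref{eq:DG} becomes $c^{2}a_{2}^{2}=\alpha^{2}a_{1}^{2}+\beta^{2}a_{2}^{2}$.
  Since $\beta>c$, every robot has, up to scale, exactly one meromorphically integrable cost of this kind, namely $\alpha^{2}v_{1}^{2}+(\beta^{2}-c^{2})v_{2}^{2}$.
\end{example}

\begin{example}
  Suppose that several robots receive the same wheel commands, and consider the problem of steering all of them within their joint reachable set, which is a Lie group.
  Relation~\eqref{eq:DG} must hold in each factor with the same $\kappa$.
  So this problem is meromorphically integrable if and only if each robot satisfies \eqref{eq:design} and all have the same $c$.
  In contrast, any number of balls of different radii rolling along a common planar path satisfy \eqref{eq:DG} with $\kappa=0$, and so that problem is always integrable.
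  For a single ball, this is the plate-ball problem of \cite{Ju1993}.
\end{example}

\end{document}
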